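# Tensor Methods beyond the Worst-Case Rate in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function with Lipschitz $p$-th derivative, $p\ge2$, on $\mathbb R^n$ or on a Hilbert space. The optimal worst-case error after $N$ oracle calls is known to be of order $M_pR^{p+1}N^{-(3p+1)/2}$. Under the same assumptions, we construct a tensor method whose errors $\Delta_N$ satisfy the stronger inequality
$$\sum_{N\ge1}N^{\frac{2p}{p+1}}\Delta_N^{\frac2{p+1}}=O\Big(M_p^{\frac2{p+1}}R^2\Big).$$
In particular, its rate is $o(N^{-(3p+1)/2})$ on every function. We also prove the converse: up to a constant, every non-increasing sequence satisfying this inequality is a lower bound for any given method on a single function, for all $N$ at once. Finally, we determine the complexity as a function of the speed at which the Tikhonov regularization path approaches the solution. One formula covers sublinear, linear and superlinear rates, and the same method attains it without knowing that speed.

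## 1. Introduction

The subject of this paper is the problem
$$f(x)\to\min_{x\in E},\tag{1}$$
where $E$ is $\mathbb R^n$ or a real Hilbert space, $f$ is convex and has a minimizer, and its $p$-th derivative is Lipschitz with constant $M_p$. We write $x_*$ for the minimizer closest to the starting point and $R$ for an upper bound on the distance between them.

The optimal rate for $p=1$ is due to Nesterov (1983), and the case $p=2$ was treated by Monteiro and Svaiter (2013). Gasnikov et al. (2018) combined the latter framework with the convex tensor step of Nesterov (2021). Their main theorem states that
$$f(y^N)-f^*\le \frac{c_pM_pR^{p+1}}{N^{(3p+1)/2}}\tag{2}$$
after $N$ iterations, each of which contains a line search. See also Jiang et al. (2019) and Bubeck et al. (2019). Kovalev and Gasnikov (2022) and Carmon et al. (2022) removed the line search, so that (2) holds with $N$ counting oracle calls. This matches the lower bound of Arjevani et al. (2019), which Garg et al. (2021) extended to randomized methods up to logarithms.

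Thus (2) cannot be improved as a worst-case bound for a single prescribed $N$. The lower bounds, however, use a different function for each $N$. They do not tell how slowly a method must converge on one function, or what makes a function difficult. We address both questions for all $p\ge2$.

First, we replace (2) by a bound on a weighted sum of all the errors, and show that this bound characterizes the error sequences that can be forced. Second, we replace the number $R$ by a function $\varphi(L)\le R$ that bounds the distance from $x_*$ to the solution of (1) regularized with parameter $L$. The complexity of reaching accuracy $\varepsilon$ turns out to be of order
$$1+\int_{L_\varepsilon}^{HR^{p-1}}\frac{1}{\ln\big(1+\kappa(L)^{-2/(3p+1)}\big)}\frac{dL}{L},\qquad \kappa(L)=\frac{H\varphi(L)^{p-1}}{L},\tag{3}$$
where $H=(p+1)M_p/p!$ and $L_\varepsilon\varphi(L_\varepsilon)^2=\varepsilon$. Bound (2) is the case $\varphi\equiv R$. If, for example, $\varphi(L)=O(\sqrt L)$, the second-order rate improves from $N^{-7/2}$ to $N^{-14}$ and the third-order rate becomes linear. No uniform convexity or growth condition is needed.

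The closest results on the first question concern $p=1$. For accelerated gradient methods, summability of $N(f(y^N)-f^*)$ was shown by Chambolle and Dossal (2015) and Su et al. (2016), and the rate $o(N^{-2})$ by Attouch and Peypouquet (2016). Siegel and Wojtowytsch (2023) showed that such integrability conditions are sharp for gradient flow and essentially sharp for the heavy-ball equation. Hinder and Jiang (2026) give a general technique for turning finite-horizon lower bounds into asymptotic ones in Hilbert space.

The second question is related to source conditions in ill-posed problems. Nemirovski and Polyak (1984) found the optimal rates of first-order methods for linear equations under such conditions. Newton-type steps with a decreasing regularization parameter are classical (Bakushinskii, 1992). They were used for self-concordant losses by Marteau-Ferey et al. (2019), and in tensor form for variational inequalities by Chen et al. (2026). Our method builds on this idea and on iterated Tikhonov regularization. Faster rates are also known under uniform or strong convexity (Gasnikov et al., 2018; Kornowski and Shamir, 2020). Those results use a different assumption and are complementary to ours.

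**Our contributions.**

- We strengthen (2), under unchanged assumptions, to a summability bound. The outputs also converge in norm to $x_*$ (Theorem 1).
- We show that the same method, whose only parameter is $M_p$, has complexity (3) (Theorem 6).
- We prove that both bounds are optimal up to constants, including for randomized methods (Theorems 8 and 9). For (3), this requires $\varphi(L)L^{-s}$ to be non-increasing for some $s<1$.

**Notations and generalities.** Throughout, $p\ge2$, $M_p>0$, and
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|,\qquad x,y\in E,$$
in the norm of multilinear forms. An oracle call at $x$ returns $f(x),\dots,\nabla^pf(x)$. The output of a method after $N$ calls is $y^N$. We place the origin at the starting point, so $y^0=0$ and $\|x_*\|\le R$. We put
$$H=\frac{(p+1)M_p}{p!},\qquad a=\frac2{3p+1},\qquad b=(p-1)a<\frac23,\qquad t^\pm=\max\{\pm t,0\}.$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $p$ and may change from line to line. In particular, they do not depend on the dimension. The sign $\asymp$ means equality up to such constants.

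## 2. Path-Following Tensor Method

For $L>0$ and $z\in E$, let
$$F_{L,z}(x)=f(x)+\frac L2\|x-z\|^2,\qquad x(L)=\arg\min F_{L,0},\qquad x(0)=x_*.$$
We call $x(\cdot)$ the *regularization path*. Since $p\ge2$, the $p$-th derivative of $F_{L,z}$ is also $M_p$-Lipschitz. For $F=f$ or $F=F_{L,z}$, the tensor step is
$$T^F(x)\in\operatorname{Arg}\min_y\Big\{\sum_{j=0}^p\frac1{j!}\nabla^jF(x)[y-x]^j+\frac{pM_p}{(p+1)!}\|y-x\|^{p+1}\Big\}.\tag{4}$$
The Hessian of the sum is at least $\nabla^2F(y)-\frac{M_p}{(p-1)!}\|y-x\|^{p-1}I$, and the last term of (4) compensates for the loss. So the model is convex (Nesterov, 2021). It is also continuous and coercive, hence it has a minimizer.

For $F=F_{L,z}$ with $L=Hr^{p-1}$, the routine $\mathrm{Solve}(F,x)$ of Lemma 3 starts from $x$ and returns a point $y$ with $\|\nabla F(y)\|\le2^{-8}Lr$. In Algorithm 1, the output $y^N$ is the last point published using at most $N$ oracle calls.

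**Theorem 1.** *Let $y^N$ be the outputs of Algorithm 1 and let $\Delta_N=\sup_{k\ge N}(f(y^k)-f^*)$. Then $\|y^N-x_*\|\to0$ and*
$$\sum_{N=1}^\infty N^{\frac{2p}{p+1}}\Delta_N^{\frac2{p+1}}\le CH^{\frac2{p+1}}R^2.\tag{5}$$

Since $\Delta_N$ is non-increasing, the terms of (5) with indices in $(N/2,N]$ add up to at least $c\,(N^{(3p+1)/2}\Delta_N)^{2/(p+1)}$. Therefore (5) implies both (2) and $\Delta_N=o(N^{-(3p+1)/2})$. It also has a non-asymptotic consequence. For every $\eta>0$, the inequality $\Delta_N> \eta HR^{p+1}N^{-(3p+1)/2}$ holds for at most $C\eta^{-2/(p+1)}$ of the numbers $N=1,2,4,8,\dots$

---

**Algorithm 1.** Path-Following Tensor Method

**Input:** $M_p$.

1. Compute $\tilde z=T^f(0)$ and publish it. Set $r_0=\|\tilde z\|$, and stop if $r_0=0$. For $i\ge0$ define
$$r_i=2^{-i}r_0,\qquad L_i=Hr_i^{p-1},\qquad F_i=F_{L_i,0}.$$
Set $i=0$, $h=1$ and $z=\mathrm{Solve}(F_0,\tilde z)$.
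2. Set $v=T^{F_i}(z)$. Publish $y=\mathrm{Solve}(F_{L_i,v},v)$.
3. Call $k\in\{1,\dots,2h\}$ *acceptable* if
$$\max\big\{\|T^{F_{i+k}}(v)-v\|,\ \|T^f(v)-v\|\big\}\le2^{-k-3}r_{i+k}.$$
4. If some $k$ is acceptable, make a *jump*: let $h$ be the largest acceptable $k$ and set $z=T^{F_{i+h}}(v)$. Otherwise set $h=1$ and $z=\mathrm{Solve}(F_{i+1},v)$.
5. Replace $i$ by $i+h$ and go to step 2.

---

The points $v$ track the path. The published point is a proximal step from $v$, which reduces the error caused by the regularization.

### 2.1 Tensor steps and the regularization path

The first lemma collects standard estimates (cf. Nesterov, 2021).

**Lemma 2.** *Let $x_F$ minimize $F$, $z=T^F(x)$ and $g=\nabla F(z)$. Then*
$$\|g\|\le H\|z-x\|^p,\qquad \langle g,x-z\rangle\ge\tfrac13H^{-1/p}\|g\|^{\frac{p+1}p},\tag{6}$$
$$\|z-x\|\le2\|x-x_F\|,\qquad F(z)-F^*\le H\|x-x_F\|^{p+1}.\tag{7}$$

*Proof.* Let $d=z-x$. Optimality in (4) and Taylor's formula give
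$$\Big\|g+\tfrac{pM_p}{p!}\|d\|^{p-1}d\Big\|\le\tfrac{M_p}{p!}\|d\|^p.$$
Hence $\|g\|\le H\|d\|^p$ and $-\langle g,d\rangle\ge\frac{p-1}{p+1}H\|d\|^{p+1}$, which imply (6). Comparing the values of the model at $z$ and $x_F$ gives
$$F(z)+\tfrac{(p-1)M_p}{(p+1)!}\|d\|^{p+1}\le F^*+\tfrac{(p+1)M_p}{(p+1)!}\|x-x_F\|^{p+1},$$
which implies (7). ∎

The next lemma follows by restarting any method that achieves (2). A self-contained proof is in the Appendix.

**Lemma 3.** *Let $F=F_{L,z}$ with $L=Hr^{p-1}$. There is a routine $\mathrm{Solve}(F,x)$ that returns $y$ with $\|\nabla F(y)\|\le2^{-8}Lr$ after at most $C(1+\|x-x_F\|/r)^b$ oracle calls. It needs no estimate of $\|x-x_F\|$.*

We will use repeatedly that such an $F$ is $L$-strongly convex, so that
$$\|y-x_F\|\le\frac{\|\nabla F(y)\|}L,\qquad F(y)-F^*\le\frac{\|\nabla F(y)\|^2}{2L}.\tag{8}$$

If $r_0=0$, then $\nabla f(0)=0$ by (6), and all our upper bounds are trivial. From now on $r_0>0$. By (7), $r_0\le2R$. Put $x_i=x(L_i)$ and $t_i=f(x_i)-f^*$.

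**Lemma 4.** *We have $\|x(L)\|\le\|x_*\|$, $\|x(L)-x_*\|\le\|x_*\|$, and $x(L)\to x_*$ as $L\to0$. Moreover,*
$$t_{i+1}\le t_i,\qquad\|x_{i+1}-x_i\|^2\le\frac{2t_i}{L_{i+1}},\qquad\sum_{i\ge0}\frac{t_i}{L_i}\le R^2.$$

*Proof.* Let $0\le L'<L$, $x=x(L)$ and $x'=x(L')$. Since $\nabla f(x)=-Lx$ and $\nabla f(x')=-L'x'$, monotonicity of the gradient gives $(L-L')\langle x,x'-x\rangle\ge L'\|x'-x\|^2\ge0$. Thus
$$\|x'-x\|^2\le\|x'\|^2-\|x\|^2.$$
The case $L'=0$ gives the first two claims. The inequality also shows that $\|x(L)\|$ is monotone and that the path is Cauchy as $L\to0$. Its limit is a minimizer of norm at most $\|x_*\|$, so it equals $x_*$.

By strong convexity of $F_{i+1}$ and optimality of $x_i$ for $F_i$,
$$\tfrac{L_{i+1}}2\|x_{i+1}-x_i\|^2\le t_i-t_{i+1}\le\tfrac{L_i}2\big(\|x_{i+1}\|^2-\|x_i\|^2\big).$$
The left inequality gives the next two claims. Since $t_l\to0$ and $L_{l+1}\le L_l/2$, the right one yields
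$$\frac{t_i}{L_i}\le\frac12\sum_{l\ge i}2^{i-l}\big(\|x_{l+1}\|^2-\|x_l\|^2\big).$$
Summing over $i$ completes the proof. ∎

### 2.2 Proof of Theorem 1

The *stage from $i$* consists of steps 3–5, started with index $i$, and the following execution of step 2. Define
$$d_i=\sup_{L\le L_i}\|x(L)-x_*\|,\qquad e_i=r_i+\min\big\{\sqrt{t_i/L_i},\ d_i\big\}.$$
Lemma 4 shows that $d_i\to0$ and $e_{i+1}\le Ce_i$.

**Lemma 5.**

*(a) The point $y$ published in step 2 with index $i$ satisfies $f(y)-f^*\le2L_ie_i^2$ and $\|y-x_i\|\le4e_i$.*

*(b) The stage from $i$ uses at most $C(e_i/r_i)^b$ calls. At most $C$ calls precede the first stage.*

*(c) In step 3, every $k\le2h$ with $d_i\le2^{-2k-6}r_i$ is acceptable.*

*Proof.* On entering step 2 we have $\|\nabla F_i(z)\|\le2^{-2h-6}L_ir_i$. After a jump this follows from (6) and $p\ge2$. Otherwise it is the guarantee of Solve. Applying (8) and (7), and then (6) and (8), we obtain
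$$\|v-z\|\le2^{-2h-5}r_i,\qquad\|v-x_i\|\le2^{-4h-10}r_i.\tag{9}$$

(a) Let $F=F_{L_i,v}$. Evaluating $F$ at $x_i$ and at $x_*$ gives
$$F^*-f^*\le\min\big\{t_i+\tfrac12L_ir_i^2,\ \tfrac12L_i(d_i+r_i)^2\big\}\le L_ie_i^2.$$
Since $f(x_F)\ge f^*$, it follows that
$$\|x_F-v\|\le2e_i.\tag{10}$$
By (8), $\|y-x_F\|\le r_i$ and $f(y)\le F(y)\le F^*+L_ir_i^2$. Both claims follow.

(b) Apart from Solve, a stage makes two calls. Suppose first that there is no jump. By (9) and Lemma 4,
$$\|v-x_{i+1}\|\le r_i+\min\big\{\sqrt{2t_i/L_{i+1}},\,2d_i\big\}\le Ce_i.$$
By (10), the second run of Solve starts within $2e_{i+1}\le Ce_i$ of its minimizer. Lemma 3 gives the claim.

For the remaining cases we use a consequence of (8). If $\|\nabla f(\tilde z)\|\le Lr$, then the minimizer of $F_{L,w}$ lies within $r+\|\tilde z-w\|$ of $\tilde z$.

Suppose the method jumps to index $i'$. Let $v'$ be the new value of $v$, and let $\tilde z=T^f(v)$. Acceptability, (6) and (9) give $\|\nabla f(\tilde z)\|\le L_{i'}r_{i'}$ and
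$$\|v'-\tilde z\|\le\|v'-z\|+\|z-v\|+\|v-\tilde z\|\le r_{i'}.$$
So Solve starts within $3r_{i'}$ of its minimizer, and the stage costs at most $C$.

In step 1 we have $\|\nabla f(\tilde z)\|\le L_0r_0$ and $\|\tilde z\|=r_0$. Hence $\|\tilde z-x(L_0)\|\le2r_0$, and the first point $v$ satisfies $\|\tilde z-v\|\le3r_0$. The first two runs of Solve therefore start within $2r_0$ and $7r_0$ of their minimizers, and cost at most $C$.

(c) By (9), both $x_{i+k}$ and $x_*$ lie within $2^{-2k-10}r_i+2d_i$ of $v$. By (7), both steps in the test have length at most $(2^{-2k-9}+2^{-2k-4})r_i\le2^{-k-3}r_{i+k}$. ∎

Part (a) gives $\|y-x_*\|\le4r_i+5d_i\to0$, which proves convergence of the outputs.

To prove (5), set $\hat e_i=\max_{l\le i}2^{-(i-l)/2}e_l$. By Lemma 4 and $r_0\le2R$,
$$\sum_i\hat e_i^{\,2}\le2\sum_ie_i^2\le CR^2.\tag{11}$$
For each index $i$ visited by the method, let $N_i$ be the total number of calls at the end of the stage from $i$. For $l\le i$ we have $e_l/r_l\le2^{-(i-l)/2}\hat e_i/r_i$. So part (b) gives
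$$N_i\le C\sum_{l\le i}(e_l/r_l)^b\le C(\hat e_i/r_i)^b.$$
The point published in step 2 with index $i$ has error $\delta_i\le2Hr_i^{p-1}\hat e_i^{\,2}$. Since $b(3p+1)/2=p-1$, the powers of $r_i$ cancel:
$$N_i^{\frac{3p+1}2}\delta_i\le CH\hat e_i^{\,p+1}.$$
This point can be the output only for $N\le N_i$. The point from step 1 has error at most $HR^{p+1}$ by (7), and it is the output only for $N\le C$. We bound the supremum defining $\Delta_N^{2/(p+1)}$ by a sum over published points and exchange the order of summation:
$$\sum_{N\ge1}N^{\frac{2p}{p+1}}\Delta_N^{\frac2{p+1}}\le CH^{\frac2{p+1}}R^2+\sum_iN_i^{\frac{3p+1}{p+1}}\delta_i^{\frac2{p+1}}\le CH^{\frac2{p+1}}\Big(R^2+\sum_i\hat e_i^{\,2}\Big).$$
Now (11) gives (5). ∎

### 2.3 Implementation details

The method uses neither $R$, nor $f^*$, nor a target accuracy. All auxiliary problems have the convex form (4), as in Gasnikov et al. (2018), and we likewise assume that they are solved exactly. Step 3 solves $2h+1$ such problems with derivatives from a single oracle call. The sum of the values of $h$ is only logarithmic in $L_0/L_i$. We have not optimized the constants or tested the method numerically.

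## 3. Extension for Functions with a Given Profile

Let $\Lambda=HR^{p-1}$ and $0\le s\le1$. A *profile of order $s$* is a non-decreasing function $\varphi:(0,\infty)\to(0,R]$ such that $\varphi(\Lambda)=R$ and $\varphi(L)L^{-s}$ is non-increasing. Such a function is continuous. Let $\mathcal F(\varphi)$ be the class of objectives in (1) with
$$\|x(L)-x_*\|\le\varphi(L)\qquad\text{for all }L>0.\tag{12}$$

By Lemma 4, $\varphi\equiv R$ gives the whole class considered in (2). Moreover, every single $f$ satisfies (12) with a profile that tends to zero at the origin. One can take $\varphi(L)=\sup_{t>0}\min\{1,\sqrt{L/t}\}D(t)$, where $D(t)=\|x(t)-x_*\|$ for $t<\Lambda$ and $D(t)=R$ otherwise.

For $0<\varepsilon\le HR^{p+1}$, denote the quantity (3) by $\mathcal N_\varphi(\varepsilon)$. The function $\kappa(L)$ in (3) acts as a $p$-th order condition number at scale $L$.

**Theorem 6.** *For every profile $\varphi$, every $f\in\mathcal F(\varphi)$ and every $0<\varepsilon\le HR^{p+1}$, the outputs of Algorithm 1 satisfy*
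$$f(y^N)-f^*\le\varepsilon\qquad\text{for all }N\ge C\mathcal N_\varphi(\varepsilon).$$

*Proof.* We pass to a logarithmic scale. For $\tau\ge-1$ put
$$r(\tau)=R2^{-\tau},\qquad L(\tau)=Hr(\tau)^{p-1},\qquad\omega(\tau)=\log_2\frac{\varphi(L(\tau))}{r(\tau)},$$
$$Q=2^{\omega^+},\qquad W=1+\omega^-,\qquad\rho=\frac{Q^b}W,\qquad I(\tau)=1+\int_0^\tau\rho.$$
Define $\tau_\varepsilon$ by $L(\tau_\varepsilon)=L_\varepsilon$. Since $\kappa^{-a}=2^{-b\omega}$ and $1/\ln(1+2^{-b\omega})\asymp\rho$, we have $\mathcal N_\varphi(\varepsilon)\asymp I(\tau_\varepsilon)$.

The difference quotients of $\omega$ lie in $[2-p,1]$, and $\omega(0)=0$. So $W$ is $p$-Lipschitz, $\rho$ changes by at most a factor $C$ on a unit interval, and $\rho(\tau)\ge1/(1+p\tau)$ for $\tau\ge0$. Consequently,
$$I(\tau+1)\le CI(\tau),\qquad I(\tau)\ge c\ln(\tau+3)\qquad(\tau\ge0).\tag{13}$$

*How far the path must be followed.* If $r_i=r(\tau)$, then $d_i\le\varphi(L(\tau))$. By Lemma 5(a), the corresponding published point has error at most $2L(r+\varphi)^2$, evaluated at $\tau$.

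Let $w=\omega^-(\tau_\varepsilon)$ and $\tau''=\tau_\varepsilon+2w/(p+1)$. At $\tau''$, both $L\varphi^2$ and $Lr^2=Hr^{p+1}$ are at most $\varepsilon$. So every point published at a scale $\tau\ge\tau':=\tau''+3$ has error at most $\varepsilon$. If $w>0$, then $\omega\le-w/3$ on $[\tau_\varepsilon,\tau'']$, and the integral of $\rho$ over this interval is at most $2$. Hence $I(\tau')\le CI(\tau_\varepsilon)$ by (13). It remains to show that the stages starting before $\tau'$ cost at most $CI(\tau')$.

*Counting the calls.* Number the stages $j=0,1,\dots$ Let stage $j$ start at scale $\tau_j$ with $h=h_j$. Then $\tau_0\ge-1$, $h_0=1$ and $\tau_{j+1}=\tau_j+h_{j+1}$. By Lemma 5(b), stage $j$ costs at most $CQ(\tau_j)^b$. Call it *long* if
$$W(\tau_j)\le(p+11)h_{j+1}.$$

If $h_{j+1}<2h_j$, then $k=h_{j+1}+1$ was not acceptable. Lemma 5(c) gives $\omega^-(\tau_j)<2h_{j+1}+8$, so the stage is long. If $h_{j+1}=2h_j$ and stage $j-1$ is long, then
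$$W(\tau_j)\le W(\tau_{j-1})+ph_j\le(2p+11)h_j,$$
so stage $j$ is long as well.

Thus the stages that are not long form an initial segment in which $h$ doubles. At most $\log_2(\tau'+3)$ of them start before $\tau'$. Each has $W(\tau_j)>1$ and hence $Q(\tau_j)=1$. By (13), their total cost is at most $CI(\tau')$.

Every long stage satisfies
$$\int_{\tau_j}^{\tau_{j+1}}\rho\ge cQ(\tau_j)^b.$$
If $\omega(\tau_j)\ge0$, this follows by integrating over $[\tau_j,\tau_j+1]$. Otherwise $Q(\tau_j)=1$, and the integral is at least $h_{j+1}/(W(\tau_j)+ph_{j+1})\ge c$. So the long stages that end before $\tau'$ cost at most $CI(\tau')$ in total.

The single stage that reaches $\tau'$ costs at most $CQ(\tau_j)^b\le C+C\int_{\tau_j}^{\tau_j+1}\rho\le CI(\tau')$. ∎

We now discuss special cases. The quantity $\mathcal N_\varphi$ increases with $\varphi$, and for $\varphi\equiv R$ it is of order $(HR^{p+1}/\varepsilon)^{2/(3p+1)}$. So Theorem 6 also contains (2).

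Next, let $\varphi(L)=\min\{R,BL^s\}$ with $B\Lambda^s\ge R$. For small $L$ we have $\kappa(L)=HB^{p-1}L^{s(p-1)-1}$. Integrating, we find that for all sufficiently small $\varepsilon$, with constants depending on $p$ and $s$,
$$\mathcal N_\varphi(\varepsilon)\asymp\begin{cases}\Big(HB^{\frac{p+1}{1+2s}}\,\varepsilon^{-\frac{1-s(p-1)}{1+2s}}\Big)^{\frac2{3p+1}},&s<\frac1{p-1},\\[6pt] (HB^{p-1})^{\frac2{3p+1}}\ln\frac1\varepsilon,&s=\frac1{p-1},\\[6pt] \ln\ln\frac1\varepsilon,&s>\frac1{p-1}.\end{cases}\tag{14}$$

Such profiles arise from source conditions. Estimates of the following kind are standard in regularization theory (see, e.g., Tautenhahn, 2002).

**Proposition 7.**

*(a) Let $A\succeq0$ be a bounded self-adjoint operator such that $\langle\nabla f(x),x-x_*\rangle\ge\langle A(x-x_*),x-x_*\rangle$ for $\|x\|\le R$. If $x_*=A^sw$ with $0<s\le\frac12$, then $\|x(L)-x_*\|\le\|w\|L^s$.*

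*(b) If $x_*=\nabla^2f(x_*)w$ for some $w\in E$, then $\|x(L)-x_*\|=O(L)$.*

*Proof.* (a) For $z=x(L)-x_*$, the assumption gives $\langle(A+L)z,z\rangle\le-L\langle x_*,z\rangle$. Hence
$$\sqrt L\|z\|\le\|(A+L)^{1/2}z\|\le L\|(A+L)^{-1/2}A^sw\|\le L^{s+1/2}\|w\|.$$
(b) The Hessian is locally Lipschitz, so $\nabla F_{L,0}(x_*-Lw)=O(L^2)$. Apply (8). ∎

The first hypothesis of (a) holds for $f(x)=g(Sx)$, where $S$ is a bounded linear operator and $g$ is strongly convex on bounded sets, with $A$ a multiple of $S^*S$.

By (b) and (14), if $x_*-y^0$ lies in the range of $\nabla^2f(x_*)$, then Algorithm 1 needs $O(\ln\frac1\varepsilon)$ calls for $p=2$ and $O(\ln\ln\frac1\varepsilon)$ calls for $p\ge3$. The Hessian may be singular or compact, and $w$ need not be small.

## 4. Lower Bounds

In this section $E=\ell_2$. A method may be randomized, with queries and outputs measurable in its random seed. It may know all parameters in the statements, and its queries are unrestricted.

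**Theorem 8.** *Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ satisfy*
$$\sum_{N\ge1}N^{\frac{2p}{p+1}}\varepsilon_N^{\frac2{p+1}}\le cH^{\frac2{p+1}}R^2.$$
*For every method there is a convex $f$, with $M_p$-Lipschitz $p$-th derivative and $\|x_*\|\le R$, such that with probability at least $1/2$,*
$$f(y^N)-f^*\ge\varepsilon_N\qquad\text{for all }N\ge1.$$

For example, Theorems 1 and 8 show that a positive multiple of $N^{-(3p+1)/2}\ln^{-\beta}(N+1)$, $\beta\ge0$, can be forced on every method if and only if $\beta>(p+1)/2$.

**Theorem 9.** *For each $s\in[0,1)$ there is $c=c(p,s)>0$ with the following property. Let $\varphi$ be a profile of order $s$ and let $0<\varepsilon\le cHR^{p+1}$. For every method there is $f\in\mathcal F(\varphi)$ such that with probability at least $1/2$,*
$$f(y^N)-f^*>\varepsilon\qquad\text{for all }N\le c\,\mathcal N_\varphi(\varepsilon).$$

Thus all three regimes in (14) are optimal for $s<1$. At the endpoint $s=1$ we prove only the upper bound.

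### 4.1 A family of difficult functions

We use a chain of coordinates, as do Arjevani et al. (2019) and Nesterov (2021). Its links are flat near zero, as in Woodworth and Srebro (2016). We also make them affine for large arguments, which lets us control the whole regularization path.

**Lemma 10.** *There is $c_0=c_0(p)>0$ with the following property. Consider a finite or infinite list of blocks $(n_l,\sigma_l,\lambda_l)$, $l=1,2,\dots$, with positive integers $n_l$ and positive reals $\sigma_l,\lambda_l$. Assume that $\sigma_{l+1}\le\sigma_l/2$, $\sup_l\lambda_l<\infty$, $\sum_l n_l\sigma_l^2<\infty$, and, for every $l$,*
$$(n_l-1)\lambda_l\sigma_l+\sum_{j>l}n_j\lambda_j\sigma_j\le c_0H\Big(\frac{\sigma_l}{2n_l}\Big)^p.\tag{15}$$
*Then for every method there is a convex $f$, with $M_p$-Lipschitz $p$-th derivative and $\|x_*\|^2\le\sum_l n_l\sigma_l^2$, such that:*

*(a) with probability at least $1/2$, for all $N$ and $l$,*
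$$f(y^N)-f^*\ge\tfrac1{32}\lambda_l\sigma_l^2\min\{n_l,\ n_1+\dots+n_l-N\};$$

*(b) if $\sigma_l/\lambda_l$ is non-decreasing in $l$, then for all $L>0$,*
$$\|x(L)-x_*\|^2\le\sum_ln_l\sigma_l^2\min\{1,L/\lambda_l\}^2.$$

*Proof.* *Construction.* Split the indices $k=1,2,\dots$ into consecutive blocks of lengths $n_l$. In block $l$, put $\mu_k=\lambda_l$ and let $u_k$ run through the values $\sigma_l(1-\frac j{2n_l})$, $j=0,\dots,n_l-1$. Define
$$\beta_k=u_k-u_{k+1},\qquad\pi_k=\sum_{j>k}\mu_ju_j.$$
If there is a last index, terms that involve its successor are omitted. In block $l$ we have $\sigma_l/2\le u_k\le\sigma_l$ and $\beta_k\ge\sigma_l/(2n_l)$. So (15) gives $\pi_0<\infty$ and $\pi_k\le c_0H\beta_k^p$ for $k\ge1$.

Write $E$ as an orthogonal sum of infinite-dimensional subspaces $E_k$, with projections $P_k$. Let $v_k\in E_k$ be unit vectors, to be chosen below, and put $\xi_k=\langle v_k,x\rangle$. Fix a convex $\Psi\in C^\infty(\mathbb R)$ with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi'=1$ on $[1,\infty)$. Set
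$$f(x)=\frac12\sum_{k\ge1}\mu_k\|P_kx\|^2-\pi_0\xi_1+\sum_{k\ge1}\psi_k(\xi_k-\xi_{k+1}),\qquad\psi_k(t)=\pi_k\beta_k\Psi(t/\beta_k).$$

Each link $\psi_k$ vanishes near zero, and $|\psi_k^{(p+1)}|\le M':=c_0H\|\Psi^{(p+1)}\|_\infty$. Hence $|\psi_k^{(j)}(t)|\le M'|t|^{p+1-j}$ for $j\le p$, and the function $(t_k)\mapsto\sum_k\psi_k(t_k)$ on $\ell_2$ can be differentiated termwise $p$ times. Its $p$-th derivative is diagonal and $M'$-Lipschitz. The map $x\mapsto(\xi_k-\xi_{k+1})_k$ has norm at most $2$, and the quadratic part of $f$ has constant $p$-th derivative. So $\nabla^pf$ is $2^{p+1}M'$-Lipschitz. We choose $c_0$ so that $2^{p+1}M'\le M_p$.

The function $f$ is convex. At $x_*=\sum_k u_kv_k$ its gradient is $\sum_k(\mu_ku_k-\pi_{k-1}+\pi_k)v_k=0$. Since the non-quadratic part is convex,
$$f(x)-f^*\ge\frac12\sum_k\mu_k\|P_k(x-x_*)\|^2\ge\frac12\sum_k\mu_k(\xi_k-u_k)^2.\tag{16}$$
In particular, $x_*$ is the only minimizer.

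*Proof of (a).* Let $f_k$ be $f$ with the links $\psi_j$, $j\ge k$, deleted. Among the vectors $v_j$, it depends only on $v_1,\dots,v_k$. Consider an auxiliary run in which the $k$-th query $q_k$ is answered by $f_k$. In this run, the points $q_1,\dots,q_k,y^0,\dots,y^{k-1}$ depend only on the seed and on $v_1,\dots,v_{k-1}$.

The inner products of these points with the members of an orthonormal sequence in $E_k$ tend to zero for every seed, and hence in probability. So we can choose $v_k$ inductively such that, with probability at least $1-2^{-k-1}$, all these points satisfy
$$|\xi_k|\le\tfrac15\min\{u_k,\beta_{k-1},\beta_k\},$$
where undefined terms are omitted. With probability at least $1/2$ this holds for all $k$.

On that event, at the point $q_k$ every link $j\ge k$ has argument less than $\beta_j/2$. So $f$ and $f_k$ give the same answer at $q_k$. By induction, the true run coincides with the auxiliary one. At $y^N$ we have $\xi_k\le u_k/2$ for all $k>N$. Now (16) gives $f(y^N)-f^*\ge\frac18\sum_{k>N}\mu_ku_k^2$, which implies (a).

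*Proof of (b).* The point $x(L)$ has the form $\sum_k\xi_kv_k$. Put $\hat\pi_0=\pi_0$ and $\hat\pi_k=\psi_k'(\xi_k-\xi_{k+1})\in[0,\pi_k]$, with $\hat\pi_k=0$ for a last index. Let $z_k=u_k-\xi_k$ and $\zeta_k=\pi_k-\hat\pi_k\ge0$. The optimality condition can be written in two ways:
$$(\mu_k+L)\xi_k=\hat\pi_{k-1}-\hat\pi_k,\qquad(\mu_k+L)z_k=Lu_k+\zeta_{k-1}-\zeta_k.$$
By the shape of $\Psi$, $\hat\pi_k>0$ implies $\xi_{k+1}<\xi_k$, and $\zeta_k>0$ implies $z_{k+1}<z_k$.

If $\xi_k<0$, then $\hat\pi_k>0$, so $k$ is not the last index and $\xi_{k+1}<\xi_k<0$. Repeating this contradicts square summability. The same argument with $\zeta_k$ excludes $z_k<0$. Thus $0\le z_k\le u_k$.

Finally, either $\zeta_{k-1}=0$ and $z_k\le Lu_k/\mu_k$, or $\zeta_{k-1}>0$ and $z_k<z_{k-1}$. Since $\zeta_0=0$, induction gives $z_k\le L\max_{j\le k}u_j/\mu_j$. In block $l$ we obtain $0\le z_k\le\sigma_l\min\{1,L/\lambda_l\}$, which proves (b). ∎

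For a deterministic method and a finite list of blocks, $\dim E_k=2k+1$ suffices, because $v_k$ can be taken orthogonal to the $2k$ relevant points. So for deterministic methods Theorem 9 also holds in $\mathbb R^n$ with $n$ large enough.

### 4.2 Proof of Theorem 8

Let $n_l=16^l$ and let $K$ be a constant to be chosen. For $l\ge1$ put
$$\tilde\sigma_l=K\Big(\frac{n_l^p\,\varepsilon_{n_{l-1}}}H\Big)^{\frac1{p+1}},\qquad\sigma_l=\sup_{j\ge l}2^{j-l}\tilde\sigma_j,\qquad\lambda_l=\frac{c_0H}{2n_l\sigma_l}\Big(\frac{\sigma_l}{2n_l}\Big)^p.$$
Summing a geometric series and using monotonicity of $\varepsilon_N$ on the intervals $(n_{l-1}/2,n_{l-1}]$, we get
$$\sum_ln_l\sigma_l^2\le\frac43\sum_ln_l\tilde\sigma_l^2\le CK^2\sum_NN^{\frac{2p}{p+1}}(\varepsilon_N/H)^{\frac2{p+1}}.\tag{17}$$
We have $\sigma_{l+1}\le\sigma_l/2$, and $\lambda_l$ decreases. The products $n_l\lambda_l\sigma_l$ decrease at least by half at each step, so (15) holds and Lemma 10 applies.

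If $n_{l-1}\le N<n_l$, the minimum in Lemma 10(a) is at least $n_l/16$. Therefore
$$f(y^N)-f^*\ge cH\sigma_l^{p+1}n_l^{-p}\ge cK^{p+1}\varepsilon_N.$$
Choose $K$ so that the right side is at least $\varepsilon_N$. Then choose the constant in the theorem so that (17) is at most $R^2$. ∎

### 4.3 Proof of Theorem 9

We keep the notation from the proof of Theorem 6, and constants may now depend on $s$. We fix parameters $\gamma>0$, then $\nu\in(0,1]$ and $K\ge4$, and then $C_0>0$, so that
$$2\gamma^2\Big(\frac43+\frac1{1-4^{s-1}}\Big)\le1,\qquad\gamma\Big(\nu+\frac4K\Big)\le c_0\Big(\frac\gamma4\Big)^p,\qquad2^{C_0}\nu\gamma^2>64.\tag{18}$$

*Choice of scales.* Put $\theta_0=\tau_\varepsilon-C_0$. Since $L\varphi(L)^2\ge HR^{p+1}(L/\Lambda)^3$ for $L\le\Lambda$, we have $\theta_0\ge0$ when $\varepsilon\le cHR^{p+1}$. Write $\lambda_m=L(\theta_m)$ and $\varphi_m=\varphi(\lambda_m)$, and let $\omega_m,Q_m,W_m$ denote values at $\theta_m$.

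Given $\theta_m$, let $\Gamma_m=K2^{(p-1)\omega_m^-/p}$. If $\Gamma_m\varphi_m\le R$, choose $\theta_{m+1}\in[0,\theta_m)$ with $\varphi_{m+1}=\Gamma_m\varphi_m$. Otherwise stop, and set $J=m$ and $\theta_{J+1}=0$. The process stops because $\Gamma_m\ge4$. In both cases, for $0\le u\le\theta_m-\theta_{m+1}$,
$$\omega(\theta_m-u)\le\omega_m+\log_2\Gamma_m-u=\log_2K+\omega_m^+-\frac{\omega_m^-}p-u.\tag{19}$$

We apply Lemma 10 to the blocks $(n_m,\sigma_m,\lambda_m)$, **listed in the order** $m=J,J-1,\dots,0$, where
$$n_m=\lceil\nu Q_m^b\rceil\le2Q_m^b,\qquad\sigma_m=\gamma\varphi_mQ_m^{-b/2}.$$

*The hypotheses of Lemma 10 hold.* For $m<J$, (19) gives $Q_{m+1}\le KQ_m$. Hence $\sigma_{m+1}\ge K^{1-b/2}\sigma_m\ge2\sigma_m$.

Let $G_m=H\varphi_m^pQ_m^{-3pb/2}$. We use the identities $\lambda_m=H\varphi_m^{p-1}2^{-(p-1)\omega_m}$ and $3pb/2=p-1-b/2$. They give
$$Q_m^b\lambda_m\sigma_m=\gamma2^{(p-1)\omega_m^-}G_m,\qquad H\Big(\frac{\sigma_m}{2n_m}\Big)^p\ge\Big(\frac\gamma4\Big)^pG_m,$$
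and, for $m<J$,
$$G_{m+1}\ge\Gamma_m^pK^{1-p}G_m=K2^{(p-1)\omega_m^-}G_m.$$
Therefore the blocks listed after block $m$ contribute
$$\sum_{j<m}n_j\lambda_j\sigma_j\le\frac{2\gamma}K\sum_{j<m}G_{j+1}\le\frac{4\gamma}KG_m.$$
Also $(n_m-1)\lambda_m\sigma_m\le\nu\gamma G_m$, since $n_m=1$ whenever $\omega_m<0$. So (15) follows from the second condition in (18).

*The function belongs to $\mathcal F(\varphi)$.* The ratio $\sigma_m/\lambda_m$ is the value at $\theta_m$ of
$$\gamma\min\big\{\varphi/L,\ (\varphi/L)^{1-b/2}(r/L)^{b/2}\big\}.$$
Both $\varphi/L$ and $r/L=r^{2-p}/H$ are non-decreasing in $\tau$. So the ratio is non-decreasing along the list, and Lemma 10(b) gives
$$\|x(L)-x_*\|^2\le2\gamma^2\sum_{m=0}^J\varphi_m^2\min\{1,L/\lambda_m\}^2.$$
For $m<J$ we have $\lambda_{m+1}/\lambda_m\ge\varphi_{m+1}/\varphi_m\ge2$. The terms with $\lambda_m\le L$ therefore add up to at most $\frac43\varphi(L)^2$. Each other term is at most $\varphi(L)^2(L/\lambda_m)^{2(1-s)}$, so these add up to at most $\varphi(L)^2/(1-4^{s-1})$. The first condition in (18) now gives (12). Letting $L\to\infty$ gives $\|x_*\|\le R$.

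*The chain is long.* We claim that $n:=\sum_{m=0}^J n_m\ge c\,\mathcal N_\varphi(\varepsilon)$. We use $\rho\le2^{b\omega}+1/W$. By (19), the integral of $2^{b\omega}$ over $[\theta_{m+1},\theta_m]$ is at most $CQ_m^b$.

For the second term, put $c_1=1/(p(1+\log_2K))$. Then
$$W(\theta_m-u)\ge c_1\big(W_m+(u-\omega_m^+)^+\big).$$
For $u\ge\omega_m^+$ this follows from (19). For $u<\omega_m^+$ it holds because $W_m=1$. We integrate the reciprocal of this bound over $u\ge\omega_m^+$, use $W\ge1$ elsewhere, and apply the bound once more at the endpoint $\theta_{m+1}$:
$$\int_{\theta_{m+1}}^{\theta_m}\frac{d\tau}{W}\le\omega_m^++\frac1{c_1}\ln\frac{W_{m+1}}{c_1W_m}\le CQ_m^b+\frac1{c_1}\ln\frac{W_{m+1}}{W_m}.$$
The last logarithms telescope to a non-positive number, since $W_{J+1}=W(0)=1$. Together with (13), this gives
$$\mathcal N_\varphi(\varepsilon)\le CI(\theta_0)\le C\sum_{m=0}^JQ_m^b\le Cn.$$

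*The error is large.* For $N\le n/2$, apply Lemma 10(a) to the last block of the list, $m=0$. By the third condition in (18),
$$f(y^N)-f^*\ge\frac{n_0\lambda_0\sigma_0^2}{64}\ge\frac{\nu\gamma^2}{64}\lambda_0\varphi_0^2\ge\frac{\nu\gamma^2}{64}2^{C_0}\varepsilon>\varepsilon.\qquad∎$$

## Appendix A. Technical lemmas

In $\mathbb R^n$, the complexity bound of the next lemma is due to Kovalev and Gasnikov (2022) and Carmon et al. (2022). We include a short proof that is valid in Hilbert space.

**Lemma 11.** *Let $F=F_{L,z}$ and $D,\delta>0$. There is a routine $\mathrm{Acc}(F,x,D,\delta)$ that always stops after at most $C(1+HD^{p+1}/\delta)^a$ calls. If $\|x-x_F\|\le D$, its output $y$ satisfies $F(y)-F^*\le\delta$.*

*Proof.* Start with $y=T^F(x)$ and $\Delta=HD^{p+1}$. While $\Delta>\delta$, perform the following round and then halve $\Delta$.

Set $n=\lceil(4^{p+1}HD^{p+1}/\Delta)^a\rceil$ and $u=x$, and repeat $3n$ times:

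- Compute $w=(1-\frac1n)y+\frac1nu$, $y'=T^F(w)$ and $g=\nabla F(y')$.
- If $F(y')\le F(y)-\frac\Delta{4n}$, replace $y$ by $y'$. Otherwise, if $g\ne0$, replace $u$ by $u-\frac D{\sqrt n}\frac g{\|g\|}$.

A round uses $O(n)$ calls, and summing a geometric series gives the stated cost.

Let $\|x-x_F\|\le D$. Initially $F(y)-F^*\le\Delta$ by (7). It suffices to show that a round reduces this bound to $\Delta/2$. Suppose instead that $F(y)-F^*>\Delta/2$ throughout the round. Then $y$ is replaced fewer than $2n$ times. At every other repetition, convexity and (6) give
$$\begin{aligned}\tfrac1n\langle g,u-x_F\rangle&=\langle g,w-y'\rangle+(1-\tfrac1n)\langle g,y'-y\rangle+\tfrac1n\langle g,y'-x_F\rangle\\&\ge\langle g,w-y'\rangle+F(y')-F(y)+\tfrac1n(F(y)-F^*)\\&>\tfrac13H^{-1/p}\|g\|^{\frac{p+1}p}+\tfrac\Delta{4n}\ \ge\ \tfrac14\|g\|\Big(\frac\Delta{Hn}\Big)^{\frac1{p+1}}.\end{aligned}$$
The last step uses $X+Y\ge X^{p/(p+1)}Y^{1/(p+1)}$. Thus $g\neq0$, and the choice of $n$ gives $\langle g,u-x_F\rangle\ge\|g\|D/\sqrt n$. So $\|u-x_F\|^2$ decreases by at least $D^2/n$, which can happen at most $n$ times. The round would then have fewer than $3n$ repetitions, a contradiction. ∎

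*Proof of Lemma 3.* For $m=0,1,2,\dots$ make the following attempt. Set $w=x$. For $D=2^mr,2^{m-1}r,\dots,r/16$, replace $w$ by $\mathrm{Acc}(F,w,D,LD^2/8)$. Compute $y=T^F(w)$, and return it if $\|\nabla F(y)\|\le2^{-8}Lr$.

A run of Acc costs at most $C(1+8(D/r)^{p-1})^a$ calls, so attempt $m$ costs at most $C2^{mb}$.

Suppose that $2^mr\ge\|x-x_F\|$. By strong convexity, each run of Acc turns the bound $\|w-x_F\|\le D$ into $\|w-x_F\|\le D/2$. At the end $\|w-x_F\|\le r/32$, and (7) and (6) give
$$\|\nabla F(y)\|\le H(r/16)^p\le2^{-8}Lr.$$
So this attempt succeeds. Summing the costs up to the first such $m$ proves the lemma. ∎
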